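\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{claim}{Claim}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\RBT}{\mathcal{R}_{BT}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\osc}{osc}
\begin{document}

\title{Multiterminal Source Coding with\\ Distortion Measures of Entropy-Like Curvature}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the entire two-encoder rate distortion region of a finite-alphabet memoryless source for all distortion measures whose curvature is close enough to that of entropy. Let $\rho\in[0,1]$ be the Birkhoff coefficient of the source. Suppose the Bayes envelope of each distortion measure has between $\theta\kappa$ and $\kappa$ times the curvature of entropy, for some $\kappa$. The Berger-Tung bound is then tight, provided $\theta\geq\rho(2-\rho)$ for measures on one source and $\theta\geq4\rho/(1+\rho)^2$ for measures on the pair. At $\theta=1$ this recovers the known two-encoder results for logarithmic loss. For every source with full support, it covers an infinite-dimensional family of new measures. We also obtain the region under the total Brier score for sufficiently weakly dependent sources, and we show that no threshold $\theta<1$ works for all sources with full support.
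\end{abstract}

\section{Introduction}\label{sec:Intro}
\subsection{Background}
Two encoders separately describe correlated sources $X^n$ and $Y^n$ to a decoder that must meet distortion constraints. The quantize-and-bin scheme of Berger and Tung \cite{bib:Berger,bib:Tung} gives an inner bound on the rate distortion region, and the basic question is when that bound is tight. The main positive answers are these:
\begin{itemize}
\item One of the sources is recovered losslessly. Berger and Yeung \cite{bib:BY} settled this case, unifying the theorems of Slepian-Wolf, Ahlswede-K\"orner-Wyner and Wyner-Ziv.
\item The sources are jointly Gaussian and the distortion is quadratic \cite{bib:WTV}.
\item The distortion is the logarithmic loss. Courtade and Wesel \cite{bib:CW} brought this measure to the problem and found the region under a joint constraint (the JD network) and under a constraint on $X$ alone (the XD network). Courtade and Weissman \cite{bib:CWeis} then allowed one constraint on each source.
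\item The source has full support, the measures vanish exactly on the diagonal, and the distortions are sufficiently small. Chen, Sun and Xu \cite{bib:CSX1} proved this using the outer bound of \cite{bib:WA}. They also found the sum rate of the doubly symmetric binary source (DSBS) under equal Hamming distortions, over a range of parameters that includes all crossover probabilities in $[1/3,1/2]$ \cite{bib:CSX2}.
\end{itemize}

The bound is not tight in general \cite{bib:KM,bib:WKA}. To our knowledge, logarithmic loss has remained the only nontrivial measure for which the region of a general dependent finite source is known at all distortion levels. Its converses turn expected distortion into a conditional entropy and cancel that entropy against a rate. They leave open whether the problem stays solvable once this exact cancellation is lost.

\subsection{Our Contribution}
We show that it does. What the converse needs is a balance between two numbers: the dependence $\rho$ of the source, and the ratio $\theta$ of the least to the greatest curvature of the distortion measure, taken relative to entropy. We prove three results:
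\begin{itemize}
\item The Berger-Tung bound is the entire region, for any finite number of constraints, if $\theta\geq\rho(2-\rho)$ for the measures on $X$ or $Y$ and $\theta\geq4\rho/(1+\rho)^2$ for those on $(X,Y)$. These thresholds do not involve the alphabet sizes. They equal $0$ for independent sources and are below $1$ whenever the source has full support.
\item The method also handles bounded measures with strongly concave envelopes, under a constraint on the sum of the two distortions and an explicit bound on $\rho$. One example is total squared error for any pair of bits with $\rho\leq1/5$.
\item Some such balance is necessary. The joint threshold must be positive for $0<\rho<1$, and the individual threshold must approach $1$ at a polynomial speed as $\rho\to1$.
\end{itemize}

Our starting point is the use of the Csisz\'ar sum identity in \cite[App.~E]{bib:CWeis}. It turns a code into Berger-Tung test channels that use more rate than the code but are also more informative. The new step is a pair of inequalities, valid at every blocklength, which show that the extra rate is only a fraction of the extra information. A distortion measure may therefore value information unevenly and still pay for that rate.

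Section \ref{sec:probStatement} contains the definitions and the theorems. Section \ref{sec:proofs} gives examples and proofs, and Section \ref{sec:conc} describes what remains open. The counterexamples are in the Appendix.

\section{Problem Statement and Results}\label{sec:probStatement}
Let $(X_i,Y_i)$ be i.i.d.\ with distribution $p(x,y)$ on a finite set $\mathcal X\times\mathcal Y$. Logarithms are natural, and $\|\cdot\|$ is the total variation norm, that is, half the $\ell_1$ norm.

A distortion measure on a finite set $\mathcal S$ is a function $d:\mathcal S\times\hat{\mathcal Z}\to[0,\infty)$, where $\hat{\mathcal Z}$ is any nonempty set. Its Bayes envelope, or simply \emph{envelope} (cf.\ \cite{bib:GR}), is the following function of a distribution $\alpha$ on $\mathcal S$:
\begin{align*}
\phi(\alpha)=\inf_{\hat z}\sum_s\alpha(s)d(s,\hat z).
\end{align*}
It is concave and upper semicontinuous on a polytope, and hence continuous \cite[Thm.~10.2]{bib:Rock}. Conversely, every nonnegative continuous concave function is an envelope: take its affine majorants as reproduction symbols. The logarithmic loss $d(s,q)=\log(1/q(s))$, with $q$ ranging over positive distributions, has the entropy $H$ as its envelope. For any function $\phi$ on the simplex we write
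\begin{align*}
\phi(S|W)=\E\left[\phi(P_{S|W})\right].
\end{align*}
When $\phi$ is an envelope, this is the infimum of the expected distortion over all estimators based on $W$.

Fix measures $d_1,\dots,d_k$ with envelopes $\phi_1,\dots,\phi_k$. Measure $d_j$ applies to a target $S_j$, which is $X$, $Y$ or $(X,Y)$. We call it \emph{individual} in the first two cases and \emph{joint} in the third. A code of length $n$ consists of messages $M_x=f_x(X^n)$ and $M_y=f_y(Y^n)$, taking at most $e^{nR_x}$ and $e^{nR_y}$ values, and reproductions $\hat Z_j^n$ computed from $M=(M_x,M_y)$. It achieves $(R_x,R_y,D_1,\dots,D_k)$ if $\frac1n\sum_i\E[d_j(S_{j,i},\hat Z_{j,i})]\leq D_j$ for every $j$.

\begin{definition}
The region $\R$ is the closure of the set of vectors achieved by codes. The region $\RBT$ is the closed convex hull of the vectors satisfying
\begin{gather*}
R_x\geq I(X;U|V),\qquad R_y\geq I(Y;V|U),\qquad R_x+R_y\geq I(X,Y;U,V),\\
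D_j\geq\phi_j(S_j|U,V),\qquad j=1,\dots,k,
\end{gather*}
for some finite-valued $U,V$ with distribution $p(x,y)p(u|x)p(v|y)$.
\end{definition}

The Berger-Tung theorem states that $\RBT\subseteq\R$. Infinite reproduction alphabets cause no difficulty, since finitely many symbols approximate each $\phi_j(S_j|U,V)$.

\begin{definition}
An envelope $\phi$ has \emph{curvature in} $[a,b]$ if both $\phi-aH$ and $bH-\phi$ are concave. For $\theta\in[0,1]$, a distortion measure is \emph{$\theta$-entropic} if its envelope has curvature in $[\theta\kappa,\kappa]$ for some $\kappa\in(0,\infty)$.
\end{definition}

\begin{definition}
If $p$ has full support, its \emph{Birkhoff coefficient} is
\begin{align*}
\rho=\frac{\sqrt\Gamma-1}{\sqrt\Gamma+1},\qquad\text{where}\quad
\Gamma=\max_{x,x',y,y'}\frac{p(x,y)p(x',y')}{p(x,y')p(x',y)}
\end{align*}
is the largest cross ratio of $p$. Otherwise we set $\rho=1$.
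\end{definition}

A DSBS with crossover probability $\epsilon\leq1/2$ has $\rho=1-2\epsilon$. We can now state the results.

\begin{theorem}\label{thm:main}
Let the source have Birkhoff coefficient $\rho$, and put
\begin{align*}
\theta=\rho(2-\rho),\qquad\theta'=\frac{4\rho}{(1+\rho)^2}.
\end{align*}
If every individual measure is $\theta$-entropic and every joint measure is $\theta'$-entropic, then $\R=\RBT$.
\end{theorem}

\begin{theorem}\label{thm:bounded}
Let $p$ have full support, and impose a single constraint on $d_x(x,\hat x)+d_y(y,\hat y)$. Suppose there are constants $\kappa,\sigma>0$ such that the envelope $\phi$ of each summand has curvature in $[0,\kappa]$ and satisfies
\begin{align}
\phi(\E\alpha)-\E\phi(\alpha)\geq\sigma\,\E\|\alpha-\E\alpha\|^2\label{eqn:strong}
\end{align}
for every random distribution $\alpha$. If
\begin{align}
\frac{4\rho(1+\rho^2)}{(1-\rho)^3}\leq\frac{\sigma}{\kappa},\label{eqn:weak}
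\end{align}
then $\R=\RBT$.
\end{theorem}

\begin{theorem}\label{thm:necessary}
\begin{enumerate}
\item[(a)] For every $\rho\in(0,1)$, the DSBS with coefficient $\rho$ has $\R\neq\RBT$ under some joint measure that is $\frac15\rho^2(1-\rho^2)$-entropic.
\item[(b)] There is a constant $C$ such that, for every $\rho<1$ close enough to $1$, some source with coefficient $\rho$ has $\R\neq\RBT$ under a measure on $X$ alone that is $\big(1-C\sqrt{1-\rho}\,\log\frac1{1-\rho}\big)$-entropic.
\end{enumerate}
\end{theorem}

Logarithmic loss is $1$-entropic, so it meets the hypothesis of Theorem \ref{thm:main} for every source. The theorem thus contains the optimality of Berger-Tung coding in both networks of \cite{bib:CW} and in \cite[Thm.~6]{bib:CWeis}. It also says that the curvature of an individual measure may vary by a fraction $(1-\rho)^2$ without affecting optimality. By Theorem \ref{thm:necessary}(b), the exponent $2$ cannot be replaced by one below $1/2$.

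\section{Proofs}\label{sec:proofs}
We first record what the curvature condition and the coefficient $\rho$ each provide. We then combine the two.

\subsection{Properties of the Distortion Measures}
The equality between distortion and entropy used in \cite{bib:CW} is replaced by a comparison of increments.

\begin{lemma}\label{lem:increment}
If $\phi$ has curvature in $[a,b]$, then
\begin{align*}
aI(S;W'|W)\leq\phi(S|W)-\phi(S|W,W')\leq bI(S;W'|W).
\end{align*}
\end{lemma}
\begin{IEEEproof}
Given $W$, the mean of $P_{S|W,W'}$ is $P_{S|W}$. Apply Jensen's inequality to $\phi-aH$ and to $bH-\phi$.
\end{IEEEproof}

In the following examples, primes denote derivatives at a positive $\alpha$ in a direction $\eta$ with $\sum_s\eta(s)=0$. In particular, $-H''=\sum_s\eta(s)^2/\alpha(s)$.

\begin{example}\label{ex:weighted}
The class-weighted logarithmic loss is $d(s,q)=w(s)\log(1/q(s))$ with $w>0$. The best $q$ is proportional to $w\alpha$, and differentiation gives
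\begin{align*}
-\phi''=\sum_s\frac{w(s)\eta(s)^2}{\alpha(s)}-\frac{(\sum_sw(s)\eta(s))^2}{\sum_sw(s)\alpha(s)}
=\min_{c\in\mathbb R}\sum_sw(s)\alpha(s)\left(\frac{\eta(s)}{\alpha(s)}-c\right)^2.
\end{align*}
The last expression is monotone in $w$, so the curvature lies in $[\min w,\max w]$. Theorem \ref{thm:main} gives the region under individual constraints of this kind whenever $\min w/\max w\geq\rho(2-\rho)$ for each of them. For a DSBS the condition reads $\min w/\max w\geq1-4\epsilon^2$.
\end{example}

\begin{example}\label{ex:perturb}
Let $\xi\geq0$ be twice continuously differentiable on the closed simplex. Since $-H''\geq\sum_s\eta(s)^2$, both functions $cH\pm\xi$ are concave for some constant $c$. Hence $H+\delta\xi$ has curvature in $[1-c\delta,1+c\delta]$. For any source with full support, Theorem \ref{thm:main} applies to this envelope for all small $\delta>0$.
\end{example}

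\begin{example}\label{ex:Brier}
The Brier score on $m$ letters is $d(s,q)=\sum_{s'}(q(s')-1\{s'=s\})^2$, with envelope $1-\sum_s\alpha(s)^2$. We have
\begin{align*}
\frac4m\|\eta\|^2\leq\sum_s\eta(s)^2\leq2\|\eta\|^2\leq\frac12\sum_s\frac{\eta(s)^2}{\alpha(s)},
\end{align*}
so we may take $\sigma=4/m$ and $\kappa=1$. On alphabets of at most $m$ letters, Theorem \ref{thm:bounded} applies when $\rho(1+\rho^2)/(1-\rho)^3\leq1/m$. For $m=2$ the score is twice the squared error, and the condition holds for all $\rho\leq1/5$.
\end{example}

\subsection{Properties of the Source}
In this subsection $p$ has full support. Let $\cP$ be the set of distributions of the form $a(x)p(x,y)b(y)$ with $a,b\geq0$. Every posterior $P_{XY|U,V}$ of Berger-Tung test channels belongs to $\cP$. The support of any $\pi\in\cP$ is a rectangle, and on it the cross ratios of $\pi$ are at most $\Gamma$. For distributions $\alpha$ on $\mathcal X$ and $\beta$ on $\mathcal Y$, define
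\begin{align*}
G(\alpha,\beta)=\min\{D(\pi\|p):\pi_X=\alpha,\ \pi_Y=\beta\},\qquad h(\alpha,\beta)=H(\alpha)+H(\beta).
\end{align*}
The function $G$ is convex and lower semicontinuous on a polytope, and hence continuous. We write $\osc g=\max g-\min g$.

The next lemma adapts familiar facts. Part (a) is the Birkhoff-Hopf bound \cite{bib:Hopf}. Parts (b) and (d) are strong data processing and hypercontractivity inequalities in the sense of \cite{bib:AG}. The function $G+h$ is an entropic optimal transport cost, whose separate convexity is known \cite{bib:Feydy}.

\begin{lemma}\label{lem:source}
Let $\pi\in\cP$.
\begin{enumerate}
\item[(a)] On the support of $\pi$, the operators $\E_\pi[\,\cdot\,|X]$ on functions of $Y$ and $\E_\pi[\,\cdot\,|Y]$ on functions of $X$ multiply oscillation by at most $\rho$. The maximal correlation of $\pi$ is at most $\rho$.
\item[(b)] If $(X,Y)\sim\pi$ and $U-X-Y$ is a Markov chain, then $I(Y;U)\leq\rho^2I(X;U)$. The same holds with $X$ and $Y$ exchanged.
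\item[(c)] We have $D(\pi\|p)=G(\pi_X,\pi_Y)$. The function $G+h/(1+\rho)$ is convex, the function $G+h/(1-\rho)$ is concave, and $G+h$ is convex in each argument separately.
\item[(d)] Every distribution $P$ on $\mathcal X\times\mathcal Y$ satisfies
\begin{align*}
D(P_X\|\pi_X)+D(P_Y\|\pi_Y)\leq(1+\rho)D(P\|\pi).
\end{align*}
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
(a) The case $\Gamma=1$ is trivial. Otherwise, the likelihood ratio of two rows of $\pi(y|x)$ has mean one and lies in some interval $[\ell,\Gamma\ell]$. By convexity of $t\mapsto\max(t-1,0)$, the total variation distance between the rows is at most
\begin{align*}
\frac{(1-\ell)(\Gamma\ell-1)}{(\Gamma-1)\ell}=\frac{\Gamma+1-\Gamma\ell-1/\ell}{\Gamma-1}\leq\frac{(\sqrt\Gamma-1)^2}{\Gamma-1}=\rho.
\end{align*}
This proves the oscillation bound for one operator, and the other is symmetric. The squared maximal correlation is the largest eigenvalue of their composition on functions of mean zero, so it is at most $\rho^2$.

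(b) Work on the support of $\pi$, and let $K$ be the channel $\pi(y|x)$. For positive $\alpha$, the distribution $\alpha(x)K(y|x)$ belongs to $\cP$. The maximal correlation bound, applied to the function $\eta/\alpha$, gives
\begin{align*}
\sum_y\frac{(\eta K)(y)^2}{(\alpha K)(y)}\leq\rho^2\sum_x\frac{\eta(x)^2}{\alpha(x)}.
\end{align*}
Thus $\rho^2H(\alpha)-H(\alpha K)$ is concave in $\alpha$, and Jensen's inequality gives the result.

(c) If $\pi'$ has the same marginals as $\pi$, then $D(\pi'\|p)=D(\pi'\|\pi)+D(\pi\|p)$. This proves the first statement.

For the others, continuity lets us take $\alpha,\beta$ positive. The positive members of $\cP$ form an exponential family whose statistics are the indicators of the values of $X$ and of $Y$, with one value of each omitted. Its mean parameters are the positive pairs $(\alpha,\beta)$, and $G$ is the Legendre transform of its log-partition function. Hence $\nabla^2G=\Sigma^{-1}$, where $\Sigma$ is the covariance matrix of the statistics. Likewise $-\nabla^2h=\Sigma_0^{-1}$, where $\Sigma_0$ is the block diagonal part of $\Sigma$. By (a),
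\begin{align*}
(1-\rho)\Sigma_0\preceq\Sigma\preceq(1+\rho)\Sigma_0.
\end{align*}
Inverting gives the stated convexity and concavity. Separate convexity holds because each diagonal block of $\Sigma^{-1}$ dominates the inverse of the corresponding block of $\Sigma$.

(d) We may assume that $P$ is supported within the support of $\pi$. On that rectangle, define $G_\pi$ as $G$ was defined, with $\pi$ in place of $p$. By the argument for (c), the function
\begin{align*}
G_\pi(\alpha,\beta)-\frac{D(\alpha\|\pi_X)+D(\beta\|\pi_Y)}{1+\rho}
\end{align*}
is convex. Its value and gradient vanish at $(\pi_X,\pi_Y)$, so it is nonnegative. Finally, $D(P\|\pi)\geq G_\pi(P_X,P_Y)$.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{thm:main}}
Fix nonnegative weights $\mu=(\mu_x,\mu_y)$ and $\lambda_1,\dots,\lambda_k$. Summing the functions $\lambda_j\phi_j$ according to their targets gives envelopes $\phi_x,\phi_y,\phi_{xy}$. Their curvatures lie in $[\theta\kappa_x,\kappa_x]$, $[\theta\kappa_y,\kappa_y]$ and $[\theta'\kappa_{xy},\kappa_{xy}]$ for some $\kappa_x,\kappa_y,\kappa_{xy}\geq0$. Put
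\begin{align*}
\Phi(W)&=\phi_x(X|W)+\phi_y(Y|W)+\phi_{xy}(X,Y|W),\\
L_\mu(U,V)&=\mu_xI(X;U)+\mu_yI(Y;V)-\max(\mu_x,\mu_y)I(U;V)+\Phi(U,V).
\end{align*}
The quantity $L_\mu(U,V)$ is the weighted cost of the cheaper corner point for the test channels $(U,V)$. Its infimum $L^*_\mu$ is therefore the infimum of $\mu_xR_x+\mu_yR_y+\sum_j\lambda_jD_j$ over $\RBT$. Since $\RBT$ is closed, convex and preserved by increasing any coordinate, it suffices to show that every code satisfies
\begin{align}
\mu_xR_x+\mu_yR_y+\sum_j\lambda_jD_j\geq L_\mu^*.\label{eqn:goal}
\end{align}

The upper curvature bounds limit what a unit of rate can be worth. This disposes of large rate weights.

\begin{claim}\label{cl:cap}
It is enough to prove (\ref{eqn:goal}) when
\begin{align*}
\mu_x\leq\bar\mu_x:=\kappa_x+\rho^2\kappa_y+\kappa_{xy},\qquad
\mu_y\leq\bar\mu_y:=\kappa_y+\rho^2\kappa_x+\kappa_{xy}.
\end{align*}
\end{claim}
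\begin{IEEEproof}
Let $\nu_x=\min(\mu_x,\bar\mu_x)$ and $\nu_y=\min(\mu_y,\bar\mu_y)$. Replacing $\mu$ by $\nu$ cannot increase the left side of (\ref{eqn:goal}), so we need only show $L^*_\mu\leq L^*_\nu$.

Suppose $\nu_x=\bar\mu_x$. For test channels we have $I(X,Y;U|V)=I(X;U|V)=I(X;U)-I(U;V)$ and $I(Y;U|V)=I(Y;U)-I(U;V)$. Lemma \ref{lem:increment} then gives
\begin{align*}
L_\nu(U,V)-L_\nu(\emptyset,V)\geq\kappa_y\left[\rho^2I(X;U)-I(Y;U)\right]
+\left[\kappa_x+\kappa_y+\kappa_{xy}-\max(\nu_x,\nu_y)\right]I(U;V).
\end{align*}
The first bracket is nonnegative by Lemma \ref{lem:source}(b), or by ordinary data processing if $\rho=1$. The second is nonnegative by the definition of $\nu$. So $U$ can be made constant without increasing $L_\nu$. Likewise $V$ can be made constant if $\nu_y=\bar\mu_y$. After these replacements, each term whose coefficient differs between $L_\nu$ and $L_\mu$ is zero. Hence $L_\mu^*\leq L_\nu^*$.
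\end{IEEEproof}

By symmetry we assume $\mu_x\geq\mu_y$. Fix a code, and let $\Phi_i$ denote $\Phi$ with $(X_i,Y_i)$ in place of $(X,Y)$. The left side of (\ref{eqn:goal}) is at least $J/n$, where
\begin{align*}
J=\mu_xH(M_x|M_y)+\mu_yH(M_y)+\sum_i\Phi_i(M).
\end{align*}
Let $Q_i=(X^{i-1},Y_{i+1}^n)$. For any $W$, define
\begin{align}
\Delta(W)=\sum_iI(X_i;Y_{i+1}^n|W,X^{i-1})=\sum_iI(Y_i;X^{i-1}|W,Y_{i+1}^n).\label{eqn:Csiszar}
\end{align}
The two sums agree by the Csisz\'ar sum identity. Write $\Delta=\Delta(M)$ and $\Delta_y=\Delta(M_y)$. The next claim identifies $\Delta$ as the sum rate lost in passing to a single letter.

\begin{claim}\label{cl:single}
We have $\sum_iI(X_i,Y_i;M|Q_i)=H(M)+\Delta$, and
\begin{align}
J-nL_\mu^*\geq\sum_i\left[\Phi_i(M)-\Phi_i(M,Q_i)\right]-\mu_x(\Delta-\Delta_y)-\mu_y\Delta_y.\label{eqn:balance}
\end{align}
\end{claim}
\begin{IEEEproof}
Given $Q_i$, the variables $X_{i+1}^n$, $(X_i,Y_i)$ and $Y^{i-1}$ are independent, and $(X_i,Y_i)\sim p$. So for each value of $Q_i$, the pair $(M_x,M_y)$ arises from $(X_i,Y_i)$ through Berger-Tung test channels. Therefore
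\begin{align}
L_\mu^*\leq\mu_xI(X_i;M_x|M_y,Q_i)+\mu_yI(Y_i;M_y|Q_i)+\Phi_i(M,Q_i).\label{eqn:letter}
\end{align}
Since $Q_i$ is independent of $(X_i,Y_i)$, the chain rule and (\ref{eqn:Csiszar}) give
\begin{align*}
\sum_iI(X_i;W|Q_i)=I(X^n;W)+\Delta(W),\qquad\sum_iI(Y_i;W|Q_i)=I(Y^n;W)+\Delta(W).
\end{align*}
Taking $W=M$ and $W=M_y$, we find
\begin{align*}
\sum_iI(X_i;M_x|M_y,Q_i)&=H(M_x|M_y)+\Delta-\Delta_y,\\
\sum_iI(Y_i;M_y|Q_i)&=H(M_y)+\Delta_y.
\end{align*}
Adding these gives the first assertion. Substituting them in the sum of (\ref{eqn:letter}) over $i$ gives the second.
\end{IEEEproof}

In exchange for the extra rate, the single-letter decoder learns $Q_i$. We measure what it gains by
\begin{align*}
A_x=\sum_iI(X_i;Q_i|M),\qquad A_y=\sum_iI(Y_i;Q_i|M),\qquad A_{xy}=\sum_iI(X_i,Y_i;Q_i|M).
\end{align*}
The chain rule and (\ref{eqn:Csiszar}) show that
\begin{align}
A_x-\Delta=\sum_iH(X_i|M)-H(X^n|M),\qquad A_y-\Delta=\sum_iH(Y_i|M)-H(Y^n|M).\label{eqn:TC}
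\end{align}
In particular,
\begin{align}
\Delta\leq\min(A_x,A_y)\leq\max(A_x,A_y)\leq A_{xy}.\label{eqn:trivial}
\end{align}
These bounds are enough for logarithmic loss. The next two claims improve on them when $\rho<1$ and are the core of the argument. Both follow from (\ref{eqn:trivial}) when $\rho=1$, so in their proofs $p$ has full support. We use the random distributions
\begin{align*}
\alpha_i=P_{X_i|M,Q_i},\qquad\beta_i=P_{Y_i|M,Q_i},\qquad\bar\alpha_i=P_{X_i|M},\qquad\bar\beta_i=P_{Y_i|M}.
\end{align*}

\begin{claim}\label{cl:transport}
$\displaystyle\Delta\leq\frac{2\rho}{(1+\rho)^2}(A_x+A_y)$.
\end{claim}
\begin{IEEEproof}
Put $\bar G=\sum_i\E\,G(\bar\alpha_i,\bar\beta_i)$. The posterior $P_{X_iY_i|M,Q_i}$ lies in $\cP$, so its divergence from $p$ equals $G(\alpha_i,\beta_i)$. Given $M$, the mean of $(\alpha_i,\beta_i)$ is $(\bar\alpha_i,\bar\beta_i)$. By Claim \ref{cl:single} and the convexity of $G+h/(1+\rho)$,
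\begin{align}
H(M)+\Delta=\sum_i\E\,G(\alpha_i,\beta_i)\geq\bar G+\frac{A_x+A_y}{1+\rho}.\label{eqn:lower}
\end{align}

To bound $H(M)$ from above we use a sequential coupling, in the manner of Marton \cite{bib:Marton}. Fix a value $m$ of $M$, and generate $(X_i',Y_i')$ for $i=1,\dots,n$ as follows. Given the past $(x^{i-1},y^{i-1})$, set
\begin{align*}
\alpha_i'=P_{X_i|M=m,\,X^{i-1}=x^{i-1}},\qquad\beta_i'=P_{Y_i|M=m,\,Y^{i-1}=y^{i-1}},
\end{align*}
and draw $(X_i',Y_i')$ from the distribution that attains $G(\alpha_i',\beta_i')$. The resulting law $P_m'$ has marginals $P_{X^n|M=m}$ and $P_{Y^n|M=m}$.

Because the encoders act separately, the event $\{M=m\}$ is a product of a subset of $\mathcal X^n$ and a subset of $\mathcal Y^n$. Any law with these marginals is supported on that event. By data processing and the chain rule,
\begin{align*}
\log\frac1{\Pr\{M=m\}}\leq D(P_m'\|p^n)=\sum_i\E_{P_m'}G(\alpha_i',\beta_i').
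\end{align*}
Now average over $m$. Given $M$, the mean of $(\alpha_i',\beta_i')$ is again $(\bar\alpha_i,\bar\beta_i)$, and
\begin{align}
\sum_i\E\,h(\alpha_i',\beta_i')=H(X^n|M)+H(Y^n|M).\label{eqn:hprime}
\end{align}
The concavity of $G+h/(1-\rho)$, together with (\ref{eqn:TC}), yields
\begin{align}
H(M)\leq\sum_i\E\,G(\alpha_i',\beta_i')\leq\bar G+\frac{A_x+A_y-2\Delta}{1-\rho}.\label{eqn:upper}
\end{align}
Combining (\ref{eqn:lower}) and (\ref{eqn:upper}) gives $\frac{1+\rho}{1-\rho}\Delta\leq\frac{2\rho}{1-\rho^2}(A_x+A_y)$, as required.
\end{IEEEproof}

Information about $Y$ may have no value, as in the XD network. We therefore also need a bound that does not involve $A_y$.

\begin{claim}\label{cl:helper}
$\displaystyle\Delta-\Delta_y\leq\frac{2\rho}{1+\rho}A_x$.
\end{claim}
\begin{IEEEproof}
Fix $i$, and consider the random distributions
\begin{align*}
P(x,y)&=\alpha_i(x)\Pr\{Y_i=y\,|\,X_i=x,M_y,Q_i\},\\
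\pi(x,y)&=\bar\alpha_i(x)\Pr\{Y_i=y\,|\,X_i=x,M_y,Y_{i+1}^n\}.
\end{align*}
Since $M_x$ and $Y_i$ are independent given $(X_i,M_y,Q_i)$, we have $P=P_{X_iY_i|M,Q_i}$. Also, $X_i$ is independent of $(M_y,Q_i)$ given $Y_i$. This implies that $\pi\in\cP$, and it justifies the inequality in
\begin{align*}
\E\,D(P\|\pi)&=I(X_i;Q_i|M)+I(Y_i;X^{i-1}|X_i,M_y,Y_{i+1}^n)\\
&\leq I(X_i;Q_i|M)+I(Y_i;X^{i-1}|M_y,Y_{i+1}^n).
\end{align*}
For the marginals, we have $\E\,D(P_X\|\pi_X)=I(X_i;Q_i|M)$. Since $\pi$ depends only on $(M,Y_{i+1}^n)$, we also have
\begin{align*}
\E\,D(P_Y\|\pi_Y)\geq I(Y_i;X^{i-1}|M,Y_{i+1}^n).
\end{align*}
Apply Lemma \ref{lem:source}(d), take expectations and sum over $i$. The result is $A_x+\Delta\leq(1+\rho)(A_x+\Delta_y)$. Hence $(1+\rho)(\Delta-\Delta_y)\leq\rho(A_x+\Delta)\leq2\rho A_x$.
\end{IEEEproof}

It remains to compare the gain with the cost in (\ref{eqn:balance}). By Lemma \ref{lem:increment}, the gain satisfies
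\begin{align}
\sum_i\left[\Phi_i(M)-\Phi_i(M,Q_i)\right]\geq\theta\kappa_xA_x+\theta\kappa_yA_y+\theta'\kappa_{xy}A_{xy}.\label{eqn:gain}
\end{align}
Let $\Delta_+=\max(\Delta-\Delta_y,0)$, so that $0\leq\Delta_+\leq\Delta$. Since $\mu_x\geq\mu_y$, the cost $\mu_x(\Delta-\Delta_y)+\mu_y\Delta_y$ is at most $\mu_x\Delta_++\mu_y(\Delta-\Delta_+)$. Claims \ref{cl:transport} and \ref{cl:helper} and (\ref{eqn:trivial}) give
\begin{equation}\label{eqn:four}
\begin{aligned}
\Delta&\leq\theta'A_{xy},&\qquad(1+\rho^2)\Delta&\leq\theta(A_x+A_y),\\
\rho^2\Delta+(1-\rho^2)\Delta_+&\leq\theta A_x,&\rho^2\Delta&\leq\theta A_y.
\end{aligned}
\end{equation}
Here we used $\rho^2+2\rho(1-\rho)=\theta$ and
\begin{align*}
(2-\rho)(1+\rho)^2-2(1+\rho^2)=\rho(1-\rho)(3+\rho)\geq0.
\end{align*}
If $\kappa_x\geq\kappa_y$, Claim \ref{cl:cap} bounds the cost by
\begin{align*}
\bar\mu_x\Delta_++\bar\mu_y(\Delta-\Delta_+)
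=\kappa_{xy}\Delta+\kappa_y(1+\rho^2)\Delta+(\kappa_x-\kappa_y)\left[\rho^2\Delta+(1-\rho^2)\Delta_+\right].
\end{align*}
If $\kappa_x<\kappa_y$, we use $\mu_y\leq\mu_x\leq\bar\mu_x$ to bound it by
\begin{align*}
\bar\mu_x\Delta=\kappa_{xy}\Delta+\kappa_x(1+\rho^2)\Delta+(\kappa_y-\kappa_x)\rho^2\Delta.
\end{align*}
In both cases (\ref{eqn:four}) shows that the cost is at most the right side of (\ref{eqn:gain}). Thus $J\geq nL_\mu^*$, which proves (\ref{eqn:goal}) and Theorem \ref{thm:main}.

\subsection{Proof of Theorem \ref{thm:bounded}}
A bounded measure gains little from information about very unlikely symbols, so $A_x$ and $A_y$ no longer bound its gain from below. We control $\Delta$ by squared total variation distances instead. Put $\Lambda=4\rho/(1-\rho)^3$.

\begin{lemma}\label{lem:mixed}
For all $\alpha,\alpha',\beta,\beta'$,
\begin{align*}
|G(\alpha,\beta)-G(\alpha,\beta')-G(\alpha',\beta)+G(\alpha',\beta')|\leq\Lambda\|\alpha-\alpha'\|\,\|\beta-\beta'\|.
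\end{align*}
\end{lemma}
\begin{IEEEproof}
It suffices to bound the mixed second derivative at positive $(\alpha,\beta)$. Write the minimizer in $G$ as $\pi(x,y)=e^{u(x)+v(y)}p(x,y)$. Up to an additive constant, $u$ is the gradient of $G$ in $\alpha$.

Hold $\alpha$ fixed and move $\beta$ with velocity $\dot\beta=1_y-1_{y'}$. Every zero-sum vector of norm one is a convex combination of such velocities, so it is enough to show $\osc\dot u\leq\Lambda$. Differentiating the two marginal constraints gives
\begin{align*}
\dot u+\E_\pi[\dot v|X]=0,\qquad\dot v+\E_\pi[\dot u|Y]=\dot\beta/\beta.
\end{align*}
Let $r(x,y)=\pi(x,y)/(\alpha(x)\beta(y))$ and $g(x)=r(x,y)-r(x,y')$. Eliminating $\dot v$, we get $\dot u=\E_\pi[\E_\pi[\dot u|Y]|X]-g$. Lemma \ref{lem:source}(a) then gives $\osc\dot u\leq\osc g/(1-\rho^2)$.

The cross ratios of $r$ lie in $[1/\Gamma,\Gamma]$. Its rows average to one under $\beta$, and its columns average to one under $\alpha$. Averaging the cross ratio inequalities therefore shows that $1/\Gamma\leq r\leq\Gamma$. For any $x,x'$, write $r(x,y)=s^2$ and $r(x',y')=t^2$ with $s,t>0$. Then $r(x,y')+r(x',y)\geq2st/\sqrt\Gamma$, so
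\begin{align*}
g(x)-g(x')\leq s^2+t^2-2st/\sqrt\Gamma.
\end{align*}
The right side is convex on the square $[\Gamma^{-1/2},\Gamma^{1/2}]^2$, and its largest corner value is $2(\Gamma-\sqrt\Gamma)=4\rho(1+\rho)/(1-\rho)^2$. Dividing by $1-\rho^2$ gives $\Lambda$.
\end{IEEEproof}

Keep the notation of the previous subsection, and define
\begin{align*}
B=\sum_i\E\left[\|\alpha_i-\bar\alpha_i\|^2+\|\beta_i-\bar\beta_i\|^2\right].
\end{align*}
A tilde marks a quantity computed for the same code with the order of the coordinates reversed. For example, $\tilde Q_i=(X_{i+1}^n,Y^{i-1})$.

\begin{claim}\label{cl:quadratic}
$\Delta+\tilde\Delta\leq\Lambda(B+\tilde B)$.
\end{claim}
\begin{IEEEproof}
Let $T=G+h$. By (\ref{eqn:Csiszar}) and (\ref{eqn:hprime}), $\sum_i\E[h(\alpha_i',\beta_i')-h(\alpha_i,\beta_i)]=2\Delta$. By the equality in (\ref{eqn:lower}) and the first inequality in (\ref{eqn:upper}), the same difference for $G$ is at least $-\Delta$. Thus
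\begin{align*}
\Delta\leq\sum_i\E\left[T(\alpha_i',\beta_i')-T(\alpha_i,\beta_i)\right].
\end{align*}
For each $i$ and each value of $M$, Lemma \ref{lem:source}(c) shows that the functions
\begin{align*}
F_{x,i}(\alpha)=T(\alpha,\bar\beta_i)+\tfrac\Lambda2\|\alpha-\bar\alpha_i\|^2,\qquad
F_{y,i}(\beta)=T(\bar\alpha_i,\beta)+\tfrac\Lambda2\|\beta-\bar\beta_i\|^2
\end{align*}
are convex. Since $T$ and $G$ have the same mixed differences, Lemma \ref{lem:mixed} gives
\begin{align*}
0\leq F_{x,i}(\alpha)+F_{y,i}(\beta)-T(\bar\alpha_i,\bar\beta_i)-T(\alpha,\beta)
\leq\Lambda\left(\|\alpha-\bar\alpha_i\|^2+\|\beta-\bar\beta_i\|^2\right).
\end{align*}
Use the left inequality at $(\alpha_i',\beta_i')$ and the right one at $(\alpha_i,\beta_i)$ to obtain
\begin{align}
\Delta\leq\Lambda B+\sum_i\E\left[F_{x,i}(\alpha_i')+F_{y,i}(\beta_i')-F_{x,i}(\alpha_i)-F_{y,i}(\beta_i)\right].\label{eqn:F}
\end{align}
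Add to (\ref{eqn:F}) its reversed version, which involves the same functions $F_{x,i}$ and $F_{y,i}$. Given $M$, the variables $\alpha_i'$, $\tilde\beta_i'$, $\tilde\alpha_i'$ and $\beta_i'$ are distributed, respectively, as
\begin{align*}
\E[\alpha_i|M,X^{i-1}],\qquad\E[\beta_i|M,Y_{i+1}^n],\qquad\E[\tilde\alpha_i|M,X_{i+1}^n],\qquad\E[\tilde\beta_i|M,Y^{i-1}].
\end{align*}
By Jensen's inequality, the terms involving $F_{x,i}$ and $F_{y,i}$ add up to at most zero.
\end{IEEEproof}

We now prove (\ref{eqn:goal}) for the single constraint in the theorem. If its weight is zero, then $L^*_\mu=0$ and there is nothing to show. Otherwise, scale the weight to one. Then $\phi_x$ and $\phi_y$ are the envelopes of the two summands, and $\phi_{xy}=0$.

Claims \ref{cl:cap} and \ref{cl:single} did not use the lower curvature bounds, so we may assume $\mu_y\leq\mu_x\leq(1+\rho^2)\kappa$. From (\ref{eqn:balance}) and (\ref{eqn:strong}) we get $J-nL_\mu^*\geq\sigma B-\mu_x\Delta$, and the same holds with tildes. Adding the two and using Claim \ref{cl:quadratic},
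\begin{align*}
2(J-nL_\mu^*)\geq(\sigma-\mu_x\Lambda)(B+\tilde B).
\end{align*}
The right side is nonnegative by (\ref{eqn:weak}). This proves Theorem \ref{thm:bounded}.

\subsection{Proof of Theorem \ref{thm:necessary}}
The two constructions appear in the Appendix. Part (a) uses the linear codes of K\"orner and Marton \cite{bib:KM}. Part (b) uses the idea of Wagner, Kelly and Altu\u{g} \cite{bib:WKA} that a common component lets the encoders coordinate. As in \cite{bib:SP}, the coordination is carried out on short blocks so that it survives a little noise.

\section{Conclusion}\label{sec:conc}
For a finite source with full support, the two-encoder problem is solved by Berger-Tung coding for a whole neighborhood of logarithmic loss, measured by curvature. One coefficient of the source guarantees the size of this neighborhood, and no size works for all sources.

Several questions remain. Our sufficient and necessary thresholds do not match. Theorem \ref{thm:bounded} treats only a constraint on the sum of two bounded measures, and separate constraints appear to require an analogue of Claim \ref{cl:helper} in total variation. Nontrivial measures with finite reproduction alphabets, such as Hamming distortion, have piecewise linear envelopes and are covered by neither Theorem \ref{thm:main} nor Theorem \ref{thm:bounded}.

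\section*{Appendix}
We prove the two parts of Theorem \ref{thm:necessary} in turn. In both, the single distortion constraint has weight one.

\begin{IEEEproof}[Proof of part (a)]
Let $Z=X\oplus Y$, $\mu_0=(1-\rho^2)/2$ and $\delta=\mu_0\rho^2/2$. Take the joint envelope $\phi(\pi)=H(\pi_Z)+\delta H(\pi)$. Both $H(\pi_Z)$ and $H(\pi)-H(\pi_Z)$ are concave, so $\phi$ has curvature in $[\delta,1+\delta]$. Since $\delta\leq1/16$, we have $\delta/(1+\delta)\geq\rho^2(1-\rho^2)/5$.

Fix any test channels. Applying Lemma \ref{lem:source}(b) to each posterior, with $X$ itself as the auxiliary variable, gives $I(X;Y|U,V)\leq\rho^2H(X|U,V)$. Therefore
\begin{align*}
H(X,Y|U,V)\leq\frac{H(X|Y,U,V)}{1-\rho^2}+H(Y|X,U,V)\leq\frac{H(Z|U,V)}{\mu_0}.
\end{align*}
With $\mu_x=\mu_y=\mu_0$, it follows that $L^*_\mu\geq\mu_0H(X,Y)=\mu_0(\log2+H(Z))$.

By \cite{bib:KM}, the decoder can recover $Z^n$ with vanishing error probability whenever both rates exceed $H(Z)$. So $\R$ contains a point of weighted cost $2\mu_0H(Z)+\delta\log2$. Pinsker's inequality gives $\log2-H(Z)\geq\rho^2/2$. This cost is therefore below $L_\mu^*$ by at least $\delta(1-\log2)>0$.
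\end{IEEEproof}

\begin{IEEEproof}[Proof of part (b)]
Let $X=(K,N)$ consist of two independent fair bits. Let $Y$ be the output of a binary symmetric channel with input $K$ and crossover probability $\epsilon$, so that $\rho=1-2\epsilon$. Writing $b_t$ for the Bernoulli($t$) distribution, define
\begin{align*}
\mathcal C=\{b_{1/3}\times b_{1/2},\ b_{2/3}\times b_0,\ b_{2/3}\times b_1\},\qquad
\xi(\alpha)=\prod_{q\in\mathcal C}\sum_x(\alpha(x)-q(x))^2.
\end{align*}
Take $\phi(\alpha)=H(\alpha)-\delta H(\alpha_K)+\delta\xi(\alpha)$ and $(\mu_x,\mu_y)=(1,1-\delta)$. With $c$ as in Example \ref{ex:perturb}, $\phi$ has curvature in $[1-(c+1)\delta,1+c\delta]$. For small $\delta$ it is thus the envelope of a $(1-(2c+1)\delta)$-entropic measure. All implied constants below are uniform in such $\delta$.

\emph{Step 1: Berger-Tung coding at $\epsilon=0$.} Here $Y=K$. For any $U$, and any $V$ with $V-Y-X$, we have $I(Y;V)=I(X;V)$. Hence
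\begin{align}
I(X;U|V)+(1-\delta)I(Y;V)+\phi(X|U,V)=(2-\delta)\log2+\delta\left[I(Y;U|V)+\xi(X|U,V)\right].\label{eqn:identity}
\end{align}
Let $\gamma$ be the infimum of the bracket over Berger-Tung test channels. With one channel fixed, the bracket is the average of a continuous function of the posterior induced by the other. Carath\'eodory's theorem therefore bounds both auxiliary alphabets, and the infimum is attained.

Suppose $\gamma=0$. Then every posterior of $X$ lies in $\mathcal C$, and $P_{Y|U,V}=P_{Y|V}$. So $P_{Y|V}$ takes only the values $b_{1/3}$ and $b_{2/3}$. Since $Y$ is fair, both occur, say at $v$ and $v'$ respectively. The distributions $P_{X|V=v}$ and $P_{X|V=v'}$ have full support. Thus, for any $u$ of positive probability, both $(u,v)$ and $(u,v')$ occur, and both posteriors have support $\{x:p(u|x)>0\}$. Membership in $\mathcal C$ requires these supports to have four and two points, a contradiction. So $\gamma>0$, and $L_\mu^*=(2-\delta)\log2+\gamma\delta$.

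\emph{Step 2: A better code at $\epsilon=0$.} Let $V$ be the output of a binary symmetric channel with input $Y$ and crossover probability $1/3$. Let $U=N$ if $V=1$, and let $U$ be a blank otherwise. For this pair the bracket in (\ref{eqn:identity}) vanishes, and $I(X;U|V)=H(U|V)$.

Take $n$ independent copies. By the strong functional representation lemma \cite{bib:LE}, we can realize $V^n$ as a function of $Y^n$ and a variable $\omega$ independent of the source, with
\begin{align*}
H(V^n|\omega)\leq nI(Y;V)+O(\log n).
\end{align*}
Set $M_y=V^n$ and $M_x=U^n$, where the $X$-encoder computes $V^n$ from $(K^n,\omega)$. Then $H(M_x|M_y,\omega)\leq nH(U|V)$, and concavity gives $\phi(X_i|M,\omega)\leq\phi(X|U,V)$. So some fixed value of $\omega$ gives a code with
\begin{align*}
J/n\leq(2-\delta)\log2+O\left(\frac{\log n}{n}\right).
\end{align*}

\emph{Step 3: Adding noise.} We use the following continuity fact. If two laws of $(S,W)$ are within total variation distance $t$, then their posteriors are within $2t$ on average. For $S$ on a fixed alphabet, the values of $H(S|W)$ therefore differ by $O(t\log\frac1t)$, whatever the alphabet of $W$. The same holds for $\phi(X|W)$. Consequently, raising the crossover probability from $0$ to $\epsilon$ changes $L_\mu^*$ by $O(\epsilon\log\frac1\epsilon)$.

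Keep the encoders of Step 2, with $n=\lceil\epsilon^{-1/2}\rceil$. The law of a block moves by at most $t=n\epsilon$. The entropies $H(M)/n$ and $H(M_y)/n$ change by $O(t+1/n)$, and each $\phi(X_i|M)$ changes by $O(t\log\frac1t)$. For the noisy source we thus have
\begin{align*}
L_\mu^*-J/n\geq\gamma\delta-O\left(\sqrt\epsilon\log\frac1\epsilon\right).
\end{align*}
Slepian-Wolf coding of $(M_x,M_y)$ over many blocks shows that $\R$ contains a point of weighted cost $J/n$. Choosing $\delta$ to be a sufficiently large constant multiple of $\sqrt\epsilon\log\frac1\epsilon$ puts that point outside $\RBT$. Since $1-\rho=2\epsilon$, the result follows.
\end{IEEEproof}

\end{document}
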